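# Loopy Iterative Scaling and the Kesten–Stigum Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Loopy iterative scaling (loopy IS) runs propagation and scaling updates in parallel to minimize the Bethe free energy under marginal constraints. We study how far damping can make it locally stable. Take a positive pairwise model whose hidden nodes have at most $d+1$ neighbours, and a fixed point whose edge correlations are at most $\rho$. If $d\rho^2<1$, suitably damped loopy IS is linearly stable exactly when the Hessian of the free energy is positive definite. For $d\ge2$ this threshold is sharp: above it there are ferromagnetic trees on which no common damping factor gives stability. On these trees, with $n$ constrained leaves, the best local relaxation time is $\Theta(n^\kappa\log n)$, $\kappa=\log(d\rho^2)/\log d$, if scaling and propagation each have their own damping factor. It is $\exp\Theta(\sqrt{\log n})$ if the factor may depend on the level and direction of a message. Unified propagation and scaling with alternating clamping has bounded relaxation time on the same trees.

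## 1 Introduction

Generalized inference asks for the distribution closest to a graphical model among those with prescribed marginals on some nodes. Teh and Welling [1] approximated it with the Bethe free energy [2] and obtained two algorithms. Loopy IS iterates the fixed point equations directly, while unified propagation and scaling (UPS) descends the free energy block by block. In their experiments loopy IS was faster but less reliable. They found that damping usually helps, and attributed the remaining failures to scaling with inaccurate marginals. This leaves open when damping is enough, and what it costs in speed.

This paper answers the first question near a fixed point, for synchronous updates and positive potentials. The boundary is the Kesten–Stigum threshold $d\rho^2=1$ [3]. Below it, loopy IS can be made stable at every nondegenerate local minimum, on any graph and with any finite alphabets, by damping that does not depend on the size of the graph. Without constraints this gives a converse to the theorem of Heskes [4] that stable fixed points of belief propagation (BP) are local minima.

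Above the threshold, damping can fail even on a ferromagnetic tree, where the free energy is exact and convex. For regular trees we find the price of restoring stability when the damping respects the symmetry of the tree. It exceeds every power of the diameter, yet is smaller than every positive power of the number of leaves.

Section 2 linearizes loopy IS and reviews earlier work. Section 3 proves stability below the threshold. Section 4 gives the lower bounds and the damping that matches them, and section 5 compares the result with UPS.

## 2 Generalized Inference and Loopy IS

Let $P(x)\propto\prod_{(ij)}\psi_{ij}(x_i,x_j)\prod_i\psi_i(x_i)$ be a model with finitely many finite-valued variables, in which node $i$ has $n_i$ neighbours. Each node in a set $V$ has a prescribed marginal $\hat o_i$, and the other nodes form the hidden set $H$. All potentials and all $\hat o_i$ are strictly positive.¹ We minimize

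$$\mathcal F=\sum_{(ij)}\sum_{x_i,x_j}b_{ij}\log\frac{b_{ij}}{\psi_{ij}\psi_i\psi_j}+\sum_i(1-n_i)\sum_{x_i}b_i\log\frac{b_i}{\psi_i}\tag{1}$$

over normalized, locally consistent beliefs with $b_i=\hat o_i$ on $V$. By [1, Theorem 2], the stationary points correspond to fixed points of

$$M^{\rm new}_{ij}(x_j)\propto\sum_{x_i}\psi_{ij}(x_i,x_j)\frac{b_i(x_i)}{M_{ji}(x_i)},\qquad b_i\propto\begin{cases}\psi_i\prod_{k\sim i}M_{ki}&i\in H,\\ \hat o_i&i\in V,\end{cases}\tag{2}$$

with $b_{ij}\propto\psi_{ij}\,(b_i/M_{ji})(b_j/M_{ij})$. Update (2) is a *propagation update* if $i\in H$ and a *scaling update* if $i\in V$. Damped loopy IS replaces all messages at once by

$$M_{ij}\leftarrow M_{ij}^{1-\gamma_{ij}}\,(M^{\rm new}_{ij})^{\gamma_{ij}},\tag{3}$$

where the *step sizes* $\gamma_{ij}\in(0,1]$ are constant in time.²

Consider a fixed point. Let $U_i$ be the space of functions of $x_i$ with mean zero under $b_i$, with the inner product of $L^2(b_i)$. Let $K_{ij}:U_i\to U_j$ be conditional expectation given $x_j$ under $b_{ij}$, so that $K_{ji}=K_{ij}^*$. The norm $\rho_{ij}=\|K_{ij}\|$ is the maximal correlation across the edge, and is less than 1 by positivity. Put $\rho=\max\rho_{ij}$, and let $d\ge1$ satisfy $n_i\le d+1$ for all $i\in H$.

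Messages matter only up to scale, so a perturbation of $\log M_{ij}$ is an element $v_{ij}\in U_j$. On the direct sum of these spaces define

$$(Sv)_j=\sum_{i\sim j}v_{ij}\quad(j\in H),\qquad N=S^*S-I,\qquad (Ev)_{ij}=K_{ij}v_{ji}.$$

Vectors indexed by $H$ are extended by zero to $V$. The perturbation changes $\log(b_i/M_{ji})$ by $(Sv)_i-v_{ji}=(Nv)_{ji}$, up to a constant. To first order, (2) takes the conditional expectation of this change. The Jacobians of (2) and (3) are therefore

$$J=EN\qquad\text{and}\qquad J_\Gamma=I+\Gamma(J-I),\quad\Gamma=\mathrm{diag}(\gamma_{ij}).\tag{4}$$

Both $E$ and $N$ are self-adjoint. We have $\|E\|=\rho$, and each eigenvalue of $N$ is $-1$ or $n_i-1$ for some $i\in H$.

Let $r$ be the spectral radius of $J_\Gamma$. We call the fixed point *stable* if $r<1$ and *unstable* if $r>1$. Its *relaxation time* is $R=1/(1-r)$ if $r<1$, and $R=\infty$ otherwise.

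Much is known about ordinary BP, where $V=\emptyset$. The standard sufficient conditions for convergence [5] and local stability [6] are of the form $d\rho<1$ on regular graphs. Watanabe and Fukumizu [7] linked $\det(I-J)$ to the Hessian of $\mathcal F$, and showed that attractive binary models lose stability and minimality together. In general a local minimum need not be stable [4], and a recent Gaussian example is unstable under every damping factor [8].

With constraints, update (2) has been studied as mirror BP, with a convergence result for binary trees having at most two constrained leaves [9]. The complexity bounds of [10] for trees concern sequential scaling with up-to-date messages.

## 3 Stability below the Threshold

We first locate the complex eigenvalues of $J$. Let $Jv=\lambda v$ with $v\ne0$ complex. Since $\lambda\langle Nv,v\rangle=\langle Nv,ENv\rangle$ and both inner products are real, $\lambda$ is real whenever $\langle v,Nv\rangle\neq0$.

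The spectrum of $N$ lies in $[-1,d]$, so $N^2\preceq(d-1)N+dI$. Hence

$$|\lambda|^2\|v\|^2\le\rho^2\|Nv\|^2\le(d-1)\rho^2\langle v,Nv\rangle+d\rho^2\|v\|^2.$$

Thus $|\lambda|>\rho\sqrt d$ forces $\langle v,Nv\rangle>0$.

There is also a version that does not mention degrees. Suppose that

$$\sigma:=\max_{i\in H}\sum_{j\sim i}\Big(\frac{\rho_{ij}}{1-\rho_{ij}}\Big)^2<1.\tag{5}$$

With $f=Sv$, convexity of the squared norm gives

$$\|(Jv)_{ij}\|^2\le\rho_{ij}^2\|f_i-v_{ji}\|^2\le\frac{\rho_{ij}^2}{1-\rho_{ij}}\|f_i\|^2+\rho_{ij}\|v_{ji}\|^2 .$$

Divide by $1-\rho_{ij}$ and sum. In the norm $\|v\|_*^2=\sum\|v_{ij}\|^2/(1-\rho_{ij})$ the result is

$$\|Jv\|_*^2\le\sigma\|f\|^2+\|v\|_*^2-\|v\|^2.$$

If $|\lambda|\ge1$, then $\|v\|^2\le\sigma\|f\|^2$, so $\langle v,Nv\rangle=\|f\|^2-\|v\|^2>0$. We have proved

**Theorem 1** *Let $Jv=\lambda v$ with $v\neq0$. Suppose that $|\lambda|>\rho\sqrt d$, or that (5) holds and $|\lambda|\ge1$. Then $\lambda$ is real and $\langle v,Nv\rangle>0$.*

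For the unweighted nonbacktracking matrix, the bound $\sqrt d$ on nonreal eigenvalues is due to Kotani and Sunada [11]. The use of the sign of $\langle v,Nv\rangle$ is standard in indefinite linear algebra [12].

Next we relate the real eigenvalues to $\mathcal F$. For $|\lambda|>\rho$ put

$$B(\lambda)=I-SE(\lambda+E)^{-1}S^*=I-SS^*+S(I+E/\lambda)^{-1}S^*.\tag{6}$$

Since $\lambda-J=(\lambda+E)-ES^*S$, we get a form of the determinant identity in [7]:

$$\det(\lambda-J)=\det(\lambda+E)\det B(\lambda).\tag{7}$$

Perturb the beliefs to $b_i(1+f_i)$ and $b_{ij}(1+f_{ij})$. The constraints say that $f_i\in U_i$, that $f_i=0$ on $V$, and that $f_{ij}$ has conditional means $f_i$ and $f_j$. The Hessian of (1) is

$$\sum_{(ij)}\mathbb E f_{ij}^2+\sum_i(1-n_i)\|f_i\|^2.$$

Split $f_{ij}$ orthogonally into a sum $a_i(x_i)+a_j(x_j)$ and a remainder whose conditional means vanish. On this edge $(f_i,f_j)=(I+E)(a_i,a_j)$, so $\mathbb E(a_i+a_j)^2$ is the quadratic form of $(I+E)^{-1}$ at $(f_i,f_j)$. The constrained Hessian is therefore the direct sum of $B(1)$ and a positive definite form in the remainders.

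**Theorem 2** *Suppose that $d\rho^2<1$ or that (5) holds. Then the number of eigenvalues of $J$ in $(1,\infty)$, with multiplicity, equals the number of negative eigenvalues of the constrained Hessian. For a common step size $\gamma\in(0,1]$ with $\gamma(1+d\rho)<2$, the fixed point is stable if and only if that Hessian is positive definite. If $H$ induces a bipartite graph, this equivalence holds for every $\gamma\in(0,1]$.*

*Proof.* Let $\lambda\ge1$ and $B(\lambda)f=0$ with $f\ne0$. Put $v=E(\lambda+E)^{-1}S^*f$. Then $Sv=f$, $Jv=\lambda v$ and $Nv=\lambda(\lambda+E)^{-1}S^*f$. By Theorem 1,

$$\lambda\langle f,B'(\lambda)f\rangle=\lambda\langle S^*f,E(\lambda+E)^{-2}S^*f\rangle=\langle v,Nv\rangle>0.\tag{8}$$

By Rellich's theorem [13], the eigenvalues and eigenvectors of the symmetric analytic family $B(\lambda)$ can be arranged in analytic branches. By (8), an eigenvalue branch has positive derivative at each of its zeros in $[1,\infty)$. It therefore has at most one such zero, which is simple. Every branch tends to 1 as $\lambda\to\infty$, so it vanishes in $(1,\infty)$ exactly when it is negative at 1. With (7) this gives the count. Equation (7) also shows that 1 is an eigenvalue of $J$ exactly when $B(1)$ is singular.

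If the Hessian is not positive definite, $J$ thus has a real eigenvalue $\lambda\ge1$, and $1-\gamma+\gamma\lambda\ge1$. If it is positive definite, every eigenvalue lies in the open unit disc or in $[-d\rho,-1]$, by Theorem 1 and $\|J\|\le d\rho$. In both cases $|1-\gamma+\gamma\lambda|<1$.

In the bipartite case, colour $H$ by $\pm1$. Give each message into a hidden node the sign of that node, and give the remaining messages signs so that the two messages on each edge differ. This sign change commutes with $N$ and anticommutes with $E$. The spectrum of $J$ is then symmetric about 0, which excludes $[-d\rho,-1]$ when the Hessian is positive definite. ∎

The use of negative eigenvalues of the Bethe Hessian to detect real nonbacktracking eigenvalues is familiar from spectral clustering [14]. Inequality (8) makes the count exact here. On forests the large real eigenvalues disappear altogether.

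**Theorem 3** *If $H$ induces a forest, the spectral radius of $J$ is at most $\rho\sqrt d$.*

*Proof.* By Theorem 1 and (7), it suffices to show that $B(\lambda)$ is positive definite for real $|\lambda|>\rho$. Root each hidden tree and orient its edges away from the root. Orient edges between $H$ and $V$ towards $V$. On an edge $i\to j$, with $K=K_{ij}/\lambda$, the quadratic form of $(I+E/\lambda)^{-1}$ is

$$\|f_i\|^2+\langle f_j-Kf_i,(I-KK^*)^{-1}(f_j-Kf_i)\rangle.$$

A root has $n_i$ outgoing edges and every other hidden node has $n_i-1$. So (6) gives

$$\langle f,B(\lambda)f\rangle\ge\sum_{\text{roots}}\|f_i\|^2+\sum_{i\to j}\|f_j-K_{ij}f_i/\lambda\|^2,$$

which is positive for $f\neq0$. ∎

For a Boltzmann machine with states $\{0,1\}$, the hypothesis can be checked from the weights. Both regression slopes across an edge of weight $w$ are at most $\tanh(|w|/4)$ in absolute value, and their product is $\rho_{ij}^2$. On a square grid, undamped loopy IS is thus stable at every nondegenerate local minimum when all $|w|<2\log(2+\sqrt3)\approx2.63$, whatever the biases and constraints. The condition $d\rho<1$ would give $2\log2\approx1.39$.

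## 4 Damping above the Threshold

In subsection 4.1 we describe the example and compute its spectrum. Subsection 4.2 treats one or two step sizes, and subsection 4.3 treats step sizes that vary with the level. Subsection 4.4 matches both lower bounds.

### 4.1 Regular trees with constrained leaves

Fix an integer $d\ge2$ and $\theta\in(0,1)$ with

$$g=d\theta^2>1.$$

All constants below depend only on $d$ and $\theta$. Take the complete $d$-ary tree of height $h$, with $x_i=\pm1$, $\psi_i=1$ and $\psi_{ij}=1+\theta x_ix_j$. Constrain its $n=d^h$ leaves to be uniform.

On a tree $\mathcal F$ is strictly convex, and the beliefs determine the messages up to scale. The uniform messages are therefore the only fixed point. There $\rho=\theta$, and each $K_{ij}$ is multiplication by $\theta$.

Level $l$ consists of the edges between heights $l-1$ and $l$, with the leaves at height 0. We call the step sizes *levelwise* if they equal $\gamma_l^\uparrow$ on upward and $\gamma_l^\downarrow$ on downward messages of level $l$. These are exactly the choices invariant under the automorphisms of the tree. The scaling updates have step size $\gamma_1^\uparrow$.

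A number $1+s$ is an eigenvalue of $J_\Gamma$ when $(I+s\Gamma^{-1})v=Jv$ has a nonzero solution. To split this system, choose a node of height $k\ge1$ and give its $d$ branches coefficients that sum to zero. Give each edge the coefficient of the branch containing it, and give all other edges zero. Let $v$ be this pattern times $u_l$ on upward messages and times $\bar u_l$ on downward messages of level $l$. Such vectors form an invariant subspace, on which the system reads

$$\begin{aligned}(1+s/\gamma_1^\uparrow)u_1&=-\theta\bar u_1,&\quad(1+s/\gamma_l^\uparrow)u_l&=d\theta u_{l-1}&&(1<l\le k),\\(1+s/\gamma_k^\downarrow)\bar u_k&=\epsilon_k\theta u_k,&(1+s/\gamma_l^\downarrow)\bar u_l&=\theta\bar u_{l+1}+\epsilon_l\theta u_l&&(l<k).\end{aligned}$$

Here $\epsilon_l=d-1$ for $l<k$, and $\epsilon_k=-1$. The constant pattern on the whole tree gives the same system with $k=h$ and $\epsilon_h=d-1$. These subspaces span all perturbations, since on each level the patterns include a Haar basis.

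Put

$$\pi_l(s)=(1+s/\gamma_l^\uparrow)(1+s/\gamma_l^\downarrow),\qquad Z_k=\pi_1\cdots\pi_k,\qquad Z_0=1.$$

The dependency graph of the system has one cycle for each $j\le k$, which rises to level $j$ and returns. Its weight is $-\epsilon_jg^j/d$. All these cycles pass through $u_1$, so the determinant is $Z_k+\sum_{j=1}^k(\epsilon_j/d)g^jZ_k/Z_j$. With $c_0=1$ and $c_j=c=1-1/d$ for $j\ge1$, we obtain

**Theorem 4** *For levelwise step sizes, the eigenvalues of $J_\Gamma$ are the numbers $1+s$ for which $s$ is a zero of $q_h$ or of one of $p_1,\dots,p_h$, where*

$$q_k=\sum_{j=0}^kc_jg^j\frac{Z_k}{Z_j},\qquad p_k=q_k-g^k=\pi_kq_{k-1}-\theta^2g^{k-1}.\tag{9}$$

Direct summation gives $p_k(0)=(1-\theta^2)(1+g+\dots+g^{k-1})$. So all these polynomials have positive coefficients, and with $C_0=g/(g-1)$,

$$p_k(0)\ge(1-\theta^2)g^{k-1},\qquad g^k\le q_k(0)\le C_0g^k.\tag{10}$$

A small step size always produces a slow mode. Indeed $p_k'(0)\ge\pi_k'(0)q_{k-1}(0)\ge\pi_k'(0)p_k(0)$, while each of the $2k$ zeros of $p_k$ has modulus at least $1/R$. Hence

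$$\frac1{\gamma_k^\uparrow}+\frac1{\gamma_k^\downarrow}\le\frac{p_k'(0)}{p_k(0)}\le2kR.\tag{11}$$

To show that small step sizes are needed we use two inequalities. If $p(s)=\sum a_is^i$ has positive coefficients and no zero with $\operatorname{Re}s>0$, then

$$a_0a_3\le a_1a_2,\qquad\qquad p(s)\le(a_0+a_1s)\,e^{a_2s^2/a_0}\quad(s\ge0).\tag{12}$$

By continuity we may assume that all zeros have negative real part. The first inequality is then a Routh–Hurwitz condition. For the second, write $p(s)=p_{\rm e}(s^2)+sp_{\rm o}(s^2)$. The Hermite–Biehler theorem says that $p_{\rm e}$ and $p_{\rm o}$ have only negative real zeros [15, Chapter XV]. So for $y\ge0$ we have $p_{\rm e}(y)\le a_0e^{a_2y/a_0}$ and $p_{\rm o}(y)\le a_1e^{a_3y/a_1}$. Now use $a_3/a_1\le a_2/a_0$.

### 4.2 One or two step sizes

**Theorem 5** *The following hold for all sufficiently large $h$.*

*(a) The fixed point is unstable for every common step size $\gamma\in(0,1]$, and for each $\gamma$ the messages converge only from a null set of initial values. Instability for all $\gamma$ persists under small changes of the potentials and constraints.*

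*(b) If scaling updates have step size $\alpha$ and propagation updates have step size $\beta$, then $R=\Omega(hg^h)$, uniformly in $\alpha$ and $\beta$.*

*Proof.* Put $t=s/\beta$, $\nu=2h-1$ and $\varepsilon=g^{-h}\beta/\alpha$. Then

$$g^{-h}q_h=\varepsilon t(1+t)^\nu+\Big[g^{-h}(1+t)^\nu+c\sum_{j=0}^{h-1}g^{-j}(1+t)^{2j}\Big].$$

Let $e_i$ be the coefficient of $t^i$ in the bracket. As $h\to\infty$ it tends to the corresponding Taylor coefficient of $cg/(g-1-2t-t^2)$. With $y=1/(g-1)$, the first four limits are $cg$ times

$$y,\qquad 2y^2,\qquad 4y^3+y^2,\qquad 8y^4+4y^3.$$

So $e_0e_3-e_1e_2\to2(cg)^2y^4>0$. The coefficients $a_i$ of the whole polynomial satisfy

$$a_0a_3-a_1a_2=(e_0e_3-e_1e_2)+\varepsilon\Big[e_0\binom\nu2-e_1\nu-e_2-\varepsilon\nu\Big].$$

There is thus a constant $c'>0$ such that this is positive whenever $h$ is large and $\varepsilon\le c'h$. In that case (12) gives a zero of $q_h$ with $\operatorname{Re}s>0$, and so $|1+s|>1$. Stability therefore requires $1/\alpha\ge\beta/\alpha>c'hg^h$. Now (11) with $k=1$ proves (b).

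Taking $\alpha=\beta=1$ shows that $J$ has an eigenvalue with $\operatorname{Re}\lambda>1$. Then $|1-\gamma+\gamma\lambda|>1$ for all $\gamma>0$. By (10), 1 is not an eigenvalue of $J$. The fixed point and its spectrum thus vary continuously with the model, and the instability persists.

It remains to prove the claim about initial values. Split the message space according to whether eigenvalues of $J_\Gamma$ have modulus above 1, and use adapted norms. In a small ball around the fixed point, if the expanding component of the difference of two orbits exceeds the other component, it continues to do so and grows geometrically. The points whose orbits stay in the ball therefore lie on a Lipschitz graph of positive codimension, a null set. Every convergent orbit enters this set.

In the coordinates $m_{ij}=\frac12\log(M_{ij}(1)/M_{ij}(-1))$, the update is

$$m_{ij}\leftarrow(1-\gamma)m_{ij}+\gamma F((Nm)_{ji}),\qquad F(x)=\operatorname{artanh}(\theta\tanh x).$$

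Here $N$ is invertible, so the slopes $F'((Nm)_{ji})$ range independently over $(0,\theta]$. The Jacobian determinant is a polynomial in these slopes whose top coefficient is a nonzero multiple of $\det N$. It is thus a nonzero analytic function of $m$. Preimages of null sets are therefore null, which completes (a). ∎

Momentum with fixed coefficients does not remove the obstruction, and neither does a periodic sequence of common step sizes. The linearization of such a scheme acts on an eigenvector of $J$ through a matrix $\Phi(\lambda)$ with polynomial entries, independent of the model. We assume that $\Phi(1)$ has eigenvalue 1, as it does when the scheme preserves fixed points. We also assume that $\Phi(0)$ has spectral radius below 1, so that the scheme converges for a constant update.

**Theorem 6** *Every such scheme is unstable on the tree of height $h$ for infinitely many $h$.*

*Proof.* The spectral radius of $\Phi(\lambda)$ is continuous and subharmonic [16]. On the disc $|\lambda|\le\sqrt g$ it is nonconstant, and it is at least 1 at the interior point 1. It therefore exceeds 1 near some point of the boundary circle.

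By Theorem 4, $\lambda$ is an eigenvalue of $J$ whenever $w=g/\lambda^2$ is a zero of $1+c(w+\dots+w^h)$. Jentzsch's theorem says that the zeros of the partial sums of a power series accumulate at every point of its circle of convergence [17]. So the eigenvalues accumulate at every point of $|\lambda|=\sqrt g$. ∎

For ordinary BP, instability at $d\theta^2=1$ is known from spin glasses on graphs with cycles [18]. Here the model has neither cycles nor frustration. The feedback comes entirely from the scaling updates, which return each incoming perturbation with its sign reversed.

### 4.3 Step sizes that depend on the level

**Theorem 7** *There is a constant $c'>0$ such that, for all sufficiently large $h$, every levelwise choice of step sizes has $R\ge e^{c'\sqrt h}$.*

*Proof.* Assume $R<\infty$, so that (12) applies to every $p_k$. Let $T\ge1$ be the reciprocal of the smallest step size. For real $s>0$ put

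$$\ell=\log g,\qquad\omega_l(s)=\log\pi_l(s),\qquad W_k(s)=\sum_{l\le k}(\omega_l(s)-\ell).$$

Then

$$g^{-k}q_k(s)=\sum_{j=0}^kc_je^{W_k(s)-W_j(s)},\qquad\tfrac12\le c_j\le1.\tag{13}$$

Let $k(s)$ be a minimizer of $W_k(s)$ over $0\le k\le h$. If $s\le\ell/(4T)$, all $\omega_l<\ell$ and $k(s)=h$. If $s\ge g$, all $\omega_l>\ell$ and $k(s)=0$. We show that doubling $s$ lowers $k(s)$ by only $O(\log 2T)$.

The function $\varphi(y)=\log(2-e^{-y})$ is increasing and concave on $[0,\infty)$ with $\varphi(0)=0$, and hence subadditive. Since $\log(1+2x)-\log(1+x)=\varphi(\log(1+x))$,

$$\omega_l(2s)-\omega_l(s)\ge\varphi(\omega_l(s)).\tag{14}$$

Fix $s\le g/2$ and put $k=k(2s)$. We may assume $k(4s)<k$, since otherwise this doubling does not lower the minimizer.

*Step 1: $q_k(s)=O(g^k)$.* Call level $l$ heavy if $\omega_l(s)\ge\ell/2$, and light otherwise. For $j\le k$, let $a$ be the number of heavy levels in $(j,k]$. Let $m\le k-j$ be maximal such that levels $j+1,\dots,j+m$ are light. By (14) and the minimality of $W_k(2s)$,

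$$W_k(s)-W_j(s)\le-\frac{m\ell}2+\big[W_k(2s)-W_{j+m}(2s)\big]-a\varphi(\ell/2)\le-\frac{m\ell}2-a\varphi(\ell/2).$$

The number $a$ determines $j+m$, so the pair $(a,m)$ determines $j$. The sum (13) is thus at most a product of two convergent geometric series.

*Step 2: $q_k(8s)=O(g^k)$.* By step 1, the terms $a_0$, $a_1s$ and $a_2s^2$ of $p_k(s)$ are $O(g^k)$. By (10), $a_0=\Omega(g^k)$. So (12) gives $p_k(8s)=O(g^k)$, and the same bound holds for $q_k(8s)$. By (13) there is a constant $C$ with

$$W_k(8s)-W_j(8s)\le C\qquad\text{for all }j\le k.\tag{15}$$

*Step 3: the minimizer moves little.* Take $j=k(4s)$. Then $W_k(4s)-W_j(4s)\ge0$, that is, $\sum_{j<l\le k}\omega_l(4s)\ge\ell(k-j)$. Each $\omega_l(4s)$ is at most $\Lambda=2\log(1+2gT)$, and $\Lambda>1$. Subtracting from (15), and using (14) and concavity, we get

$$C\ge\sum_{j<l\le k}\varphi(\omega_l(4s))\ge\frac{\varphi(1)}\Lambda\sum_{j<l\le k}\omega_l(4s)\ge\frac{\varphi(1)\ell}{\Lambda}(k-j).$$

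Thus $k(2s)-k(4s)\le O(\log2T)$ whenever $2s\le g$. It takes $O(\log2T)$ doublings to pass from $\ell/(4T)$ to $g$, during which the minimizer falls from $h$ to 0. Hence $h=O(\log^22T)$. Finally, (11) gives $R\ge T/(2h)$. ∎

### 4.4 A matching choice of step sizes

Both lower bounds are attained by damping only a few levels, each more heavily than the one below it.

**Algorithm** *Loopy IS with spaced damping*

1. Choose a spacing $L\le h$ and a small $\eta>0$. Let $m=\lceil h/L\rceil$.
2. For $i=1,\dots,m$, give the upward messages of level $(i-1)L+1$ step size $1/\tau_i$, where $\tau_i=hg^L\eta^{-i}$.
3. Give all other messages step size 1, and iterate (3).

**Theorem 8** *There is a constant $\eta>0$ such that spaced damping has $R\le hg^L\eta^{-m-1}$ whenever $g^L\ge1/\eta$.*

*Proof.* Let $\delta=\eta/\tau_m$ and $\zeta=1+s$, and suppose $|\zeta|\ge1-\delta$. We must show that $s$ is not a zero of the polynomials in Theorem 4. Implied constants do not depend on $\eta$. We claim that

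$$|q_k(s)|\ge(1-O(\eta))\,q_k(0)\ge\tfrac12q_k(0)\qquad(0\le k\le h).\tag{16}$$

This is clear for $k=0$. Let $k_0=(i-1)L<k\le iL$. By (9),

$$q_k(s)=\zeta^{2(k-k_0)-1}(1+\tau_is)\,q_{k_0}(s)+c\sum_{j=k_0+1}^kg^j\zeta^{2(k-j)}.\tag{17}$$

Put $C_1=8C_0+1$. There are two cases.

*Case 1: $\tau_i|s|\ge C_1g^L$.* Factor the leading power of $\zeta$ out of (17). For small $\eta$ we have $(1-\delta)^{2h}\ge\frac12$, and by induction $|q_{k_0}(s)|\ge g^{k_0}/2$. Hence

$$|q_k(s)|\ge\tfrac12\Big[\tfrac12(C_1g^L-1)g^{k_0}-2C_0g^k\Big]\ge C_0g^k\ge q_k(0).$$

*Case 2: $\tau_i|s|<C_1g^L$.* Now $h|s|\le C_1\eta$, so every power of $\zeta$ in (17) is $1+O(\eta)$. Consider the sum (9) for $q_{k_0}(|s|)$. Its $j$th term contains $a=\lfloor(k_0-j)/L\rfloor$ damped factors, each at most $1+C_1\eta g^L\le2C_1\eta g^L$. Its undamped factors have product $1+O(\eta)$. The terms with $a\ge1$ therefore total at most

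$$(1+O(\eta))\,C_0g^{k_0}\sum_{a\ge1}(2C_1\eta)^a=O(\eta)g^{k_0}.$$

The other terms are within a factor $1+O(\eta)$ of their values at 0. Since the coefficients are positive,

$$|q_{k_0}(s)-q_{k_0}(0)|\le q_{k_0}(|s|)-q_{k_0}(0)=O(\eta)q_{k_0}(0).$$

With $Y=\tau_is\,q_{k_0}(0)$, equation (17) becomes

$$q_k(s)=q_k(0)+Y+O(\eta)\,(q_k(0)+|Y|).$$

From $|\zeta|\ge1-\delta$ we get $\operatorname{Re}s\ge-\delta-|s|^2/2$. Any negative real part of $Y$ can thus be absorbed in the error term, and we may take $\operatorname{Re}Y\ge0$. Then $|q_k(0)+Y|\ge\max(q_k(0),|Y|)$, which gives (16).

Case 1 uses only the factor $\frac12$ from the induction hypothesis, and case 2 does not use the hypothesis. So the errors do not accumulate, and (16) holds for all $k$. In particular $q_h(s)\ne0$.

For $1\le\tau\le\tau_m$ we have $|1+\tau s|\ge\tau|\zeta|-(\tau-1)\ge1-\eta$, so $|\pi_k(s)|\ge(1-\eta)^2$. By (9), (10) and (16),

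$$|p_k(s)|\ge(1-O(\eta)-\theta^2)\,g^{k-1}>0$$

for small $\eta$. Hence $R\le1/\delta$. ∎

With $L=h$ only the scaling updates are damped, and $R=O(hg^h)$ matches Theorem 5(b). With $L=\lceil\sqrt h\rceil$ we get $R=e^{O(\sqrt h)}$, which matches Theorem 7.

## 5 Comparison with UPS

An iteration of UPS clamps some hidden nodes at their current beliefs and minimizes $\mathcal F$ over the rest. On the trees of section 4, let it alternately clamp the hidden nodes of even and of odd height. Each iteration then consists of independent, strictly convex problems on stars with at most $d+1$ leaves. These have bounded size and can be solved in parallel.

Let $A$ be the adjacency matrix of the hidden tree, and let $D$ be diagonal with entries $1+(n_i-1)\theta^2$. Equation (6) gives $B(1)=(D-\theta A)/(1-\theta^2)$. By the implicit function theorem, an error $f$ in the clamped beliefs produces, to first order, the error $\theta D^{-1}Af$ in the updated ones.

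For a parent $i$ and a child $j$, use $2|f_if_j|\le f_i^2/\sqrt d+\sqrt d\,f_j^2$. The entry of $D$ is at least $(1+g)/2$ at the root and equals $1+g$ elsewhere. Hence

$$\theta|\langle f,Af\rangle|\le\sqrt g\,f_{\rm root}^2+2\sqrt g\sum_{i\ne\rm root}f_i^2\le\frac{2\sqrt g}{1+g}\langle f,Df\rangle.$$

Since $\theta D^{-1}A$ is self-adjoint in the inner product given by $D$, we have

**Theorem 9** *On the trees of section 4, each linearized iteration of alternating UPS contracts the error by a factor of at most $2\sqrt g/(1+g)<1$, for every $h$.*

With $\kappa=\log g/\log d$ we have $g^h=n^\kappa$. The results for large trees above the threshold are then as follows.

| Method | Best relaxation time |
|---|---|
| Loopy IS, one step size | $\infty$ |
| Loopy IS, separate step sizes for scaling and propagation | $\Theta(n^\kappa\log n)$ |
| Loopy IS, levelwise step sizes | $\exp\Theta(\sqrt{\log n})$ |
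| UPS, alternating clamping | $O(1)$ |

## 6 Discussion

We have shown that the Kesten–Stigum threshold marks how far a common damping factor is guaranteed to stabilize loopy IS at nondegenerate local minima of the Bethe free energy. Above the threshold, the explanation offered in [1] is correct in a quantitative sense. With two step sizes on our trees, scaling must be slower than propagation by a factor of order $n^\kappa\log n$. The observed speed advantage of loopy IS over UPS is reversed there, for every levelwise damping.

Our results concern synchronous updates and, apart from the null set statement in Theorem 5, local behaviour. We have not shown global convergence below the threshold. We also do not know whether step sizes that break the symmetry of the tree, or that adapt during the run, can beat Theorem 7.

## Footnotes

¹ A hard observation can be absorbed into the potentials of the neighbouring nodes.

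² Linear damping of normalized messages, as used in [1], has the same Jacobian at a fixed point. All statements about stability and relaxation times apply to it.
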